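\documentclass[review]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\nm}[1]{\lVert #1\rVert}
\journal{}

\begin{document}

\begin{frontmatter}
\title{Sharp recovery conditions for block $q$-ratio sparsity minimization with $1<q\le\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Minimizing $\nm{z}_{2,1}/\nm{z}_{2,q}$ is known to recover block $k$-sparse signals when the $q$-ratio block constrained minimal singular value is positive at the level $3^{\frac{q}{q-1}}k$. We determine the smallest admissible level $\Theta_q(k)$ for every $q\in(1,\infty]$, every $k$ and every block size. The optimal replacement for the constant $3$ equals $2$ when $q\le 2$, lies strictly between $2$ and $3$ when $2<q<\infty$, and equals $3$ when $q=\infty$. For an arbitrary signal $x$, the critical level for stable recovery is the larger of $\Theta_q(k)$ and the block $q$-ratio sparsity of $x$. Above the same level, we obtain an error bound for the unconstrained model that is linear in the noise and in the regularization parameter.
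\end{abstract}
\end{frontmatter}

\section{Introduction}

Compressive sensing is concerned with reconstructing $x\in\mathbb{R}^N$ from $y=Ax+\varepsilon$, where $A\in\mathbb{R}^{m\times N}$ has fewer rows than columns and $\varepsilon$ is noise. In the block model \cite{eldar}, $N=Md$ and $x$ is split into blocks $x[1],\dots,x[M]\in\mathbb{R}^d$. The signal is block $k$-sparse if at most $k$ blocks are non-zero. The usual convex decoder minimizes $\nm{z}_{2,1}=\sum_i\nm{z[i]}_2$. A scale invariant alternative minimizes the block $q$-ratio sparsity
\[
k_q(z)=\left(\frac{\nm{z}_{2,1}}{\nm{z}_{2,q}}\right)^{p},\qquad 1<q\le\infty,\quad p=\frac{q}{q-1},
\]
where $p=1$ if $q=\infty$. Zhou \cite{zhou} introduced this decoder as the block version of the method of Zhou and Yu \cite{zhouyu}, which in turn contains $\ell_1/\ell_2$ minimization \cite{rahimi}.

The guarantees in \cite{zhou} assume that the $q$-ratio block constrained minimal singular value (BCMSV) $\beta_{q,s}(A)$ is positive, that is, $k_q(h)>s$ for all non-zero $h\in\ker A$. A smaller level $s$ gives a weaker assumption and a smaller error bound. Theorem 1 of \cite{zhou} uses $s=3^pk$ for block $k$-sparse signals, and Theorem 2 there uses $s=(4k^{1/p}+k_q(x)^{1/p})^p$ for general signals. The convex decoder needs only $s=2^pk$ in the sparse case \cite{wang}. For $d=1$, the same constant $3$ appears in the kernel conditions of Xu, Narayan, Tran and Webster \cite[Theorem 4.1]{xu} and of Zhou and Yu \cite[Proposition 3]{zhouyu}. It remains in the recent condition of Yu and Huang \cite[Theorem 4.3]{yuhuang}, who make no claim that it is sharp. Guarantees based on restricted isometry constants, which we do not consider, are given in \cite{yuhuang,zhao}.

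This paper finds the exact level for the whole range of $q$. The contributions are as follows.
\begin{enumerate}
\item We replace $3^pk$ by an explicit number $\Theta_q(k)<3^pk$, and show that recovery can fail at every smaller level (Theorem \ref{t1}).
\item For general signals, we prove stable recovery at every level $s>\max\{\Theta_q(k),k_q(x)\}$. Neither term can be lowered (Theorem \ref{t2}).
\item For the unconstrained model, we prove an error bound at the same levels. With a suitable parameter it is linear in the noise, while the bound in \cite[Theorem 3]{zhou} is of square root order (Theorem \ref{t3}).
\item We show that $\Theta_q(k)=2^p(k-1)+1$ for $q\le2$ and $k\ge2$, which is below the level $2^pk$ used for the convex decoder. For every $q>2$ and all large $k$, the exact level is above $2^pk$. We also find the rate of this transition (Proposition \ref{p2}).
\end{enumerate}
For instance, at $q=1.5$, the best performing value in the experiments of \cite{zhou}, the level drops from $27k$ to $8k-7$ for $k\ge2$.

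\subsection{Organization and Notations}

Section 2 states the models and defines $\Theta_q(k)$. Section 3 proves a norm inequality and applies it to the constrained and unconstrained models. Section 4 evaluates $\Theta_q(k)$, and Section 5 concludes.

The norm $\nm{z}_{2,q}$ is the $\ell_q$ norm of $(\nm{z[i]}_2)_{i\le M}$. We write $r(z)=\nm{z}_{2,1}/\nm{z}_{2,q}$, so that $k_q(z)=r(z)^p$. The $\ell_{2,1}$ distance from $x$ to the block $k$-sparse vectors is $\sigma_k(x)$. The restriction of $v$ to an index set $S$ is $v_S$, the all-ones vector of length $j$ is $\mathbf{1}_j$, and $a_+=\max\{a,0\}$.

\section{Minimization of the block $q$-ratio sparsity}

We study the two constrained models
\begin{align}
&\min_{z\ne0}\ r(z)\quad\text{subject to}\quad\nm{y-Az}_2\le\eta,\label{P1}\\
&\min_{z\ne0}\ r(z)\quad\text{subject to}\quad\nm{A^T(y-Az)}_{2,\infty}\le\mu,\label{P2}
\end{align}
and, for $\lambda>0$, the unconstrained model
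\begin{equation}\label{P3}
\min_{z\ne0}\ \tfrac12\nm{y-Az}_2^2+\lambda r(z).
\end{equation}
A solution always means a global minimizer.

\begin{definition}[\cite{wang}]
For $s\ge1$, the $q$-ratio BCMSV of $A$ is
\[
\beta_{q,s}(A)=\min_{z\ne0,\ k_q(z)\le s}\frac{\nm{Az}_2}{\nm{z}_{2,q}}.
\]
\end{definition}

The critical level comes from signals whose non-zero blocks have only two magnitudes. In the next definition, $t$ is the ratio of the magnitudes and $u$ is the ratio of their multiplicities.

\begin{definition}
For $u>0$ and $0<t\le1$, let
\[
\omega(u,t)=\frac{1+ut}{(1+ut^q)^{1/q}},\qquad g(u,t)=\frac{\omega-1}{ut},\qquad W(u,t)=\frac{\omega^p+u(1+g)^p}{1+u},
\]
with $\omega=1+ut$ if $q=\infty$. Put $\Theta_q(1)=2$ and
\begin{equation}\label{theta}
\Theta_q(k)=\max\left\{2k,\ \ k\max_{1\le j<k}\ \sup_{0<t\le1}W\Big(\frac{k-j}{j},t\Big)\right\},\qquad k\ge2.
\end{equation}
We abbreviate $\Gamma=\Theta_q(k)^{1/p}$.
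\end{definition}

We record some elementary bounds. Since $1<\omega\le1+ut$, we have $0<g\le1$. H\"older's inequality gives $\omega\le(1+u)^{1/p}$, with equality at $t=1$. Both $\omega$ and $g$ tend to $1$ as $t\to0$. If $n=k-j$ and $u=n/j$, then $kW=j\omega^p+n(1+g)^p$. Hence
\begin{equation}\label{crude}
\max\{2k,\,2^p(k-1)+1\}\le\Theta_q(k)\le\max\{2k,\,2^p(k-1)+k\}<3^pk.
\end{equation}
The choice $j=t=1$ gives
\begin{equation}\label{flat}
\Theta_q(k)\ge k+(k-1)^{1-p}(k+k^{1/p}-2)^p,\qquad k\ge2.
\end{equation}
Together, these bounds imply
\begin{equation}\label{infty}
\Theta_\infty(k)=\max\{2k,3k-2\}\ge\limsup_{q\to\infty}\Theta_q(k).
\end{equation}

A toy example shows how recovery fails below the critical level. Let $d=1$, $q=\infty$, $k=3$, $0<c<1$, and
\[
x=(1,1,1,0,0,0,0)^T,\qquad z=(2,0,0,c,c,c,c)^T.
\]
Then $k_\infty(z)=1+2c<3=k_\infty(x)$. A matrix with kernel spanned by $z-x$ therefore does not recover $x$. Yet $k_\infty(z-x)=3+4c$ can be arbitrarily close to $\Theta_\infty(3)=7$. The competitor $z$ enlarges part of $x$, erases the rest, and spreads mass outside the support.

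\section{Recovery analysis}

The constant $3=2+1$ in \cite{zhou,zhouyu,xu,yuhuang} comes from applying the triangle inequality separately to the numerator and the denominator of $r$. We estimate the two together. For scalar vectors $x,z$ with non-negative entries and $x\ne0$, define
\[
F(x,z)=2\sum_i(x_i-z_i)_++\left(\frac{\nm{z}_q}{\nm{x}_q}-1\right)\nm{x}_1 .
\]
Consider first the two-level pairs
\begin{equation}\label{pair}
x=(\mathbf{1}_j,\ t\mathbf{1}_n),\qquad z=((1+b)\mathbf{1}_j,\ 0),\qquad j,n\ge1,\quad j+n=k,\quad b\ge0.
\end{equation}
With $u=n/j$, direct substitution gives
\begin{equation}\label{Fpair}
F(x,z)=j\omega b+n(1+g)t,\qquad \nm{z-x}_q=\nm{(b\mathbf{1}_j,t\mathbf{1}_n)}_q .
\end{equation}
By H\"older's inequality and its equality case, for $0<t\le1$,
\begin{equation}\label{holder}
\max_{b\ge0}\frac{F(x,z)}{\nm{z-x}_q}=\big(j\omega^p+n(1+g)^p\big)^{1/p}=\big(kW(u,t)\big)^{1/p}.
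\end{equation}
If $q<\infty$ and $t>1$, the same formulas define $\omega$ and $g$, and (\ref{Fpair}) still holds. In that case $\omega(u,t)\le\omega(u,1)$ and $g(u,t)\le g(u,1)$. Thus $F(x,z)\le\Gamma\nm{z-x}_q$ for the pairs (\ref{pair}) with any $t>0$. The next lemma extends this bound.

\begin{lemma}\label{l1}
Let $1<q<\infty$ and $x,z\in[0,\infty)^k$ with $x\ne0$. If $z_i\ge x_i$ for at least one $i$, then
\[
F(x,z)\le\Gamma\nm{z-x}_q .
\]
If $q\le2$, this holds with $(2^p(k-1)+1)^{1/p}$ in place of $\Gamma$.
\end{lemma}

\begin{proof}
By adding a small constant to all entries of $x$ and $z$ and passing to the limit, we may assume that all $x_i>0$. Put
\[
h=z-x,\quad L=\frac{\nm{z}_q}{\nm{x}_q},\quad\theta_i=\frac{z_i}{x_i},\quad D=\{i:\theta_i<1\},\quad U=\{i:\theta_i\ge1\},
\]
and let $n=|D|\le k-1$ and $j=|U|$. If $L\le1$, then $F\le2n^{1/p}\nm{h}_q$. If $n=0$, then $F\le(\nm{x}_1/\nm{x}_q)\nm{h}_q\le k^{1/p}\nm{h}_q$. Both bounds suffice, so assume $L>1$ and $n\ge1$.

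For a multiplier $\nu>0$ to be chosen, let
\[
\ell(\theta)=2(1-\theta)_++L-1,\qquad Q(\theta)=|1-\theta|^q+\nu(L^q-\theta^q).
\]
The definition of $L$ gives
\begin{equation}\label{sums}
F(x,z)=\sum_ix_i\ell(\theta_i),\qquad\nm{h}_q^q=\sum_ix_i^qQ(\theta_i).
\end{equation}

\emph{The case $q\le2$.} Put $e=L-1$ and $\nu=(e/L)^{q-1}$. For $\theta\ge1$, the derivative $Q'(\theta)=q[(\theta-1)^{q-1}-(e\theta/L)^{q-1}]$ has the sign of $\theta-L$. Hence $Q(\theta)\ge Q(L)=e^q=\ell(\theta)^q$.

For $\theta<1$, put $a=1-\theta$ and $v=\ell(\theta)/2=a+e/2$. Since $L^q-\theta^q\ge L^{q-1}(L-\theta)$,
\[
Q(\theta)\ge a^q+ae^{q-1}+e^q .
\]
If $v\le e$, then $v^q\le Q(\theta)$. Otherwise $v\ge\max\{a,e\}$, and $q\le2$ gives
\[
v^q=v^{q-2}(a^2+ae+e^2/4)\le a^q+ae^{q-1}+e^q/4\le Q(\theta).
\]
So $\ell(\theta_i)\le2Q(\theta_i)^{1/q}$ on $D$ and $\ell(\theta_i)\le Q(\theta_i)^{1/q}$ on $U$. By (\ref{sums}) and H\"older's inequality,
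\[
F\le(2^pn+j)^{1/p}\nm{h}_q\le(2^p(k-1)+1)^{1/p}\nm{h}_q\le\Gamma\nm{h}_q .
\]

\emph{The case $q>2$.} We transform $(x,z)$ into a two-level pair in three steps, none of which decreases $F/\nm{h}_q$.

\emph{Step 1: equalize the entries on $D$.} Let
\[
P_1=\sum_{i\in D}x_i^q(1-\theta_i)^q,\qquad P_2=\sum_{i\in D}x_i^q(L^q-\theta_i^q).
\]
The ratio $P_1/P_2$ is a weighted mean of the numbers $(1-\theta_i)^q/(L^q-\theta_i^q)$, $i\in D$. By the intermediate value theorem, there are $\theta_0\in[0,1)$ and $\bar x>0$ with
\begin{equation}\label{match}
n\bar x^q(1-\theta_0)^q=P_1,\qquad n\bar x^q(L^q-\theta_0^q)=P_2 .
\end{equation}
On $[0,1)$ define the positive functions
\[
G(\theta)=2L^q-(L+1)\theta^{q-1},\qquad\Lambda(\theta)=\frac{(L-1)(1-\theta)^{q-1}}{G(\theta)}.
\]
Differentiation gives
\[
\Big(\frac{Q}{\ell^q}\Big)'=\frac{qG}{\ell^{q+1}}(\nu-\Lambda),\qquad
\frac{\Lambda'}{\Lambda}=-(q-1)\frac{2L^q-(L+1)\theta^{q-2}}{(1-\theta)G}<0,
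\]
where the sign uses $q>2$ and $L>1$. Choose $\nu=\Lambda(\theta_0)$. Then $Q/\ell^q$ is minimized over $[0,1)$ at $\theta_0$. By H\"older's inequality and (\ref{match}),
\[
\sum_{i\in D}x_i\ell(\theta_i)\le\frac{\ell(\theta_0)}{Q(\theta_0)^{1/q}}\sum_{i\in D}x_iQ(\theta_i)^{1/q}
\le\frac{\ell(\theta_0)}{Q(\theta_0)^{1/q}}\,n^{1/p}(P_1+\nu P_2)^{1/q}=n\bar x\,\ell(\theta_0).
\]
Replace $(x_i,z_i)$ by $(\bar x,\theta_0\bar x)$ for every $i\in D$. By (\ref{match}), this preserves $\nm{h}_q$ and the identity $\sum_i(L^qx_i^q-z_i^q)=0$. Hence it preserves $L$, and $F$ does not decrease.

\emph{Step 2: equalize the entries on $U$.} Replace $x_U$ and $z_U$ by non-negative constant vectors with the same respective $\ell_q$ norms. This preserves $L$ and the relation $z_U\ge x_U$, and it does not decrease $\nm{x_U}_1$. The new value of $\nm{h_U}_q$ is $\nm{z_U}_q-\nm{x_U}_q$, which is at most the old one.

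\emph{Step 3: erase the entries of $z$ on $D$.} For the current pair, let $c_*=1/(1-\theta_0)\ge1$. On $[0,c_*]$ the function
\[
\phi(c)=F(x,x+ch)=2c\nm{h_D}_1+\frac{\nm{x}_1}{\nm{x}_q}\big(\nm{x+ch}_q-\nm{x}_q\big)
\]
is convex and vanishes at $0$. Thus $\phi(1)/\nm{h}_q\le\phi(c_*)/\nm{c_*h}_q$. Up to a permutation and a positive factor, $(x,x+c_*h)$ has the form (\ref{pair}) with some $t>0$. For such pairs the bound was proved above.
\end{proof}

The following inequality holds for all block vectors, with no sparsity assumption. All of our recovery bounds follow from it.

\begin{proposition}\label{p1}
For $1<q\le\infty$, $k\ge1$ and all $x,z\in\mathbb{R}^N$ with $x\ne0$,
\begin{equation}\label{key}
\nm{z-x}_{2,1}-\nm{z}_{2,1}+r(x)\nm{z}_{2,q}\le\Gamma\nm{z-x}_{2,q}+\left(1+\frac{\nm{z}_{2,q}}{\nm{x}_{2,q}}\right)\sigma_k(x).
\end{equation}
\end{proposition}

\begin{proof}
By (\ref{infty}), the case $q=\infty$ follows by taking a limit, so let $q<\infty$. Let $S$ index $k$ largest blocks of $x$, after appending zero blocks if $M<k$. Write $X_i,Z_i,H_i$ for the norms of the $i$-th blocks of $x,z,z-x$. Then (\ref{key}) reads
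\begin{equation}\label{E}
E:=\nm{H}_1-\sum_iZ_i+\frac{\nm{X_S}_1}{\nm{X}_q}\nm{Z}_q-\nm{X_{S^c}}_1\le\Gamma\nm{H}_q .
\end{equation}

For fixed $X$ and $H$, the quantity $E$ is convex in $Z$, and $|X_i-H_i|\le Z_i\le X_i+H_i$. It suffices to treat the vertices of this box. At a vertex, each index satisfies $H_i=|Z_i-X_i|$ or $H_i=X_i+Z_i$. In the second case, replace the triple $(X_i,Z_i,H_i)$ by $(X_i,0,X_i)$, and append the triple $(0,Z_i,Z_i)$ outside $S$. This leaves $E$ unchanged and does not increase $\nm{H}_q$. It is therefore enough to prove (\ref{E}) for non-negative scalar vectors $x,z$, with $H=|h|$ and $h=z-x$.

For such vectors, put
\[
L=\frac{\nm{z}_q}{\nm{x}_q},\qquad a_i=(x_i-z_i)_+,\qquad\xi=\sum_{i\notin S}\min\{x_i,z_i\}.
\]
Since $|h_i|-z_i=2a_i-x_i$, we have
\[
E=2\nm{a_S}_1+(L-1)\nm{x_S}_1-2\xi .
\]
Let $i_0$ minimize $a_i$ over $S$.

\emph{Case 1: $\xi\ge a_{i_0}$.} Then $E\le2\sum_{i\in S\setminus\{i_0\}}a_i+(L-1)\nm{x_S}_1$. If $L\le1$, this is at most $2(k-1)^{1/p}\nm{h}_q\le\Gamma\nm{h}_q$. If $L>1$, let $J=S^c\cup\{i_0\}$. Define $x',z'\in[0,\infty)^S$ to agree with $x,z$ on $S\setminus\{i_0\}$, and set
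\[
x'_{i_0}=\nm{x_J}_q,\qquad z'_{i_0}=\nm{x_J}_q+\nm{h_J}_q .
\]
Then $\nm{x'}_q=\nm{x}_q$, $\nm{z'}_q\ge\nm{z}_q$, $\nm{x'}_1\ge\nm{x_S}_1$ and $\nm{z'-x'}_q=\nm{h}_q$. Lemma \ref{l1} gives $E\le F(x',z')\le\Gamma\nm{h}_q$.

In the remaining cases $\xi<a_{i_0}$, so $z_i<x_i$ on $S$. Putting $c_i=Lx_i-z_i=a_i+(L-1)x_i$ for $i\in S$, we have $E=\sum_{i\in S}(a_i+c_i)-2\xi$.

\emph{Case 2: $\xi<a_{i_0}$ and some $c_i<0$.} Then $L<1$. Thus $a_i+c_i\le2a_i$ for all $i\in S$, and $a_i+c_i\le a_i$ for at least one. H\"older's inequality gives $E\le(2^p(k-1)+1)^{1/p}\nm{h}_q\le\Gamma\nm{h}_q$.

\emph{Case 3: $\xi<a_{i_0}$ and all $c_i\ge0$.} Here
\[
\nm{c}_q^q\le\sum_{i\in S}(L^qx_i^q-z_i^q)\le\nm{z}_q^q-\nm{z_S}_q^q=\nm{z_{S^c}}_q^q .
\]
Also $\nm{z_{S^c}}_q\le\nm{h_{S^c}}_q+\xi$, because $z_i\le|h_i|+\min\{x_i,z_i\}$. Hence
\[
E\le k^{1/p}\big(\nm{h_S}_q+\nm{h_{S^c}}_q\big)+(k^{1/p}-2)\xi .
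\]
If $k^{1/p}\le2$, then $E\le(2k)^{1/p}\nm{h}_q\le\Gamma\nm{h}_q$. Otherwise $k\ge3$, and we use $\xi<a_{i_0}\le k^{-1/q}\nm{h_S}_q$ to get
\begin{align*}
E&\le k^{-1/q}(k+k^{1/p}-2)\nm{h_S}_q+k^{1/p}\nm{h_{S^c}}_q\\
&\le\big(k^{1-p}(k+k^{1/p}-2)^p+k\big)^{1/p}\nm{h}_q .
\end{align*}
By (\ref{flat}), this is at most $\Gamma\nm{h}_q$.
\end{proof}

\subsection{Constrained Models}

We first treat block sparse signals. The step from a bound on $k_q(\hat x-x)$ to an error bound is the standard argument of \cite{tang,wang,zhou}.

\begin{theorem}\label{t1}
Let $1<q\le\infty$ and $k\ge1$. In (1) and (2), let $x\ne0$ be block $k$-sparse and assume $\beta:=\beta_{q,\Theta_q(k)}(A)>0$.

\noindent(1) If $\nm{\varepsilon}_2\le\eta$, every solution $\hat x$ of (\ref{P1}) satisfies
\[
\nm{\hat x-x}_{2,q}\le\frac{2\eta}{\beta},\qquad\nm{\hat x-x}_{2,1}\le\frac{2\Gamma\eta}{\beta}.
\]
(2) If $\nm{A^T\varepsilon}_{2,\infty}\le\mu$, every solution $\hat x$ of (\ref{P2}) satisfies
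\[
\nm{\hat x-x}_{2,q}\le\frac{2\Gamma\mu}{\beta^2},\qquad\nm{\hat x-x}_{2,1}\le\frac{2\Gamma^2\mu}{\beta^2}.
\]
(3) The level is optimal. For every block size $d$ and every $1\le s<\Theta_q(k)$, there are a matrix $A$ with $\beta_{q,s}(A)>0$, a block $k$-sparse $x\ne0$ and a non-zero $z\ne x$ such that $Az=Ax$ and $k_q(z)\le k_q(x)$. If $k\ge2$, the last inequality can be taken strict.
\end{theorem}

\begin{proof}
Let $h=\hat x-x$. Since $x$ is feasible, $r(\hat x)\le r(x)$. Proposition \ref{p1} gives $\nm{h}_{2,1}\le\Gamma\nm{h}_{2,q}$, and hence $\beta\nm{h}_{2,q}\le\nm{Ah}_2$. In (1) and (2) respectively, feasibility of $x$ and $\hat x$ gives
\begin{equation}\label{Ah}
\nm{Ah}_2\le2\eta,\qquad\nm{Ah}_2^2\le\nm{h}_{2,1}\nm{A^TAh}_{2,\infty}\le2\mu\nm{h}_{2,1}.
\end{equation}
The four bounds follow.

For (3), it suffices to find $x,z$ with the stated comparison and with $k_q(z-x)>s$. Any $A$ whose kernel is spanned by $z-x$ then works. We construct scalar vectors, and place their entries in the first coordinates of the blocks.

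If $s<2k$, take $x=(\mathbf{1}_k,0)$ and $z=(0,\mathbf{1}_k)$, so that $k_q(z-x)=2k$. For $k\ge2$, a small increase of one non-zero entry of $z$ makes $k_q(z)<k$.

If $s\ge2k$, choose $j$ and $t\le1$ with $kW(n/j,t)>s$, where $n=k-j$. Let $b$ attain the maximum in (\ref{holder}). For an integer $K\ge1$ and $0<\delta<\delta_*:=j(\omega-1)(1+b)$, put
\[
x=(\mathbf{1}_j,\ t\mathbf{1}_n,\ 0),\qquad z=\big((1+b)\mathbf{1}_j,\ 0,\ (\delta/K)\mathbf{1}_K\big).
\]
Then $\nm{z}_1<j\omega(1+b)$ and $\nm{z}_q\ge j^{1/q}(1+b)$, so $r(z)<j^{1/p}\omega=r(x)$. As $\delta\to\delta_*$ and $K\to\infty$,
\[
\nm{z-x}_1\to jb+nt+\delta_*=j\omega b+n(1+g)t,\qquad\nm{z-x}_q\to\nm{(b\mathbf{1}_j,t\mathbf{1}_n)}_q .
\]
By (\ref{Fpair}) and (\ref{holder}), $k_q(z-x)\to kW(n/j,t)>s$.
\end{proof}

The proof of (1) uses only that $\hat x$ is feasible and that $r(\hat x)\le r(x)$. Taking $\eta=0$ gives the following.

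\begin{cor}
If $k_q(h)>\Theta_q(k)$ for all $h\in\ker A\setminus\{0\}$, then every non-zero block $k$-sparse $x$ is the unique minimizer of $k_q(z)$ subject to $Az=Ax$. No number smaller than $\Theta_q(k)$ has this property in all dimensions.
\end{cor}

For general signals we must also control the factor $\nm{z}_{2,q}/\nm{x}_{2,q}$ in (\ref{key}). The next lemma does this. Its parameter $\kappa$ is needed only for the unconstrained model.

\begin{lemma}\label{l2}
Let $x,z\ne0$, $h=z-x$ and $0\le\kappa<1$. Suppose that
\[
\max\{r(x),r(z)\}\le\rho<R,\qquad(1-\kappa)R>\Gamma,\qquad\nm{z}_{2,q}\big(r(z)-r(x)\big)\le\kappa\nm{h}_{2,1}.
\]
If $\nm{h}_{2,1}>R\nm{h}_{2,q}$, then
\[
\nm{h}_{2,q}<\frac{\nm{h}_{2,1}}{R}\le\frac{2R\,\sigma_k(x)}{(R-\rho)\big((1-\kappa)R-\Gamma\big)}.
\]
\end{lemma}

\begin{proof}
Let $L=\nm{z}_{2,q}/\nm{x}_{2,q}$. From
\[
R\big(\nm{z}_{2,q}-\nm{x}_{2,q}\big)\le\nm{h}_{2,1}\le\nm{z}_{2,1}+\nm{x}_{2,1}\le\rho\big(\nm{z}_{2,q}+\nm{x}_{2,q}\big)
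\]
we get $1+L\le2R/(R-\rho)$. Proposition \ref{p1} now gives
\[
(1-\kappa)\nm{h}_{2,1}\le\frac{\Gamma}{R}\nm{h}_{2,1}+\frac{2R}{R-\rho}\sigma_k(x),
\]
which rearranges to the claim.
\end{proof}

\begin{theorem}\label{t2}
Let $1<q\le\infty$, $k\ge1$ and $x\ne0$. In (1) and (2), assume
\[
s>\max\{\Theta_q(k),\,k_q(x)\},\qquad\beta:=\beta_{q,s}(A)>0,
\]
and put
\[
R=s^{1/p},\qquad\Delta=\frac{2R\,\sigma_k(x)}{(R-r(x))(R-\Gamma)}.
\]
(1) If $\nm{\varepsilon}_2\le\eta$, every solution $\hat x$ of (\ref{P1}) satisfies
\[
\max\big\{\nm{\hat x-x}_{2,q},\,R^{-1}\nm{\hat x-x}_{2,1}\big\}\le\max\{2\eta/\beta,\ \Delta\}.
\]
(2) If $\nm{A^T\varepsilon}_{2,\infty}\le\mu$, every solution $\hat x$ of (\ref{P2}) satisfies
\[
\max\big\{\nm{\hat x-x}_{2,q},\,R^{-1}\nm{\hat x-x}_{2,1}\big\}\le\max\{2R\mu/\beta^2,\ \Delta\}.
\]
(3) Suppose instead that $1\le s<k_q(x)$, and extend $x$ by $M$ zero blocks. There are matrices $A_t$ with orthonormal rows such that, as $t\to\infty$, $\beta_{q,s}(A_t)$ has a positive limit, while the unique solution of (\ref{P1}) with $y=A_tx$ and $\eta=0$ tends to infinity in norm.
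\end{theorem}

\begin{proof}
Let $h=\hat x-x$. If $\nm{h}_{2,1}\le R\nm{h}_{2,q}$, then $\beta\nm{h}_{2,q}\le\nm{Ah}_2$, and (\ref{Ah}) bounds $\nm{h}_{2,q}$ by $2\eta/\beta$ or $2R\mu/\beta^2$ respectively. Otherwise Lemma \ref{l2} applies with $\kappa=0$ and $\rho=r(x)$. This proves (1) and (2).

For (3), note that $k_q$ takes every value in $[1,M]$ on vectors with $M$ blocks. Choose $w$ supported on the added blocks with $s<k_q(w)<k_q(x)$. Let $A_t$ have orthonormal rows and kernel spanned by $tw-x$. Then $\nm{A_tz}_2$ is the distance from $z$ to $\ker A_t$. It converges, uniformly on bounded sets, to the distance from $z$ to $\mathbb{R}w$. Since $k_q(w)>s$, the limit of $\beta_{q,s}(A_t)$ is positive.

The feasible points are $z=(1-c)x+ctw$ with $c\in\mathbb{R}$. For $c\ne1$, disjointness of the supports and $r(x)>r(w)$ give
\[
\nm{z}_{2,1}>r(w)\big(|1-c|\nm{x}_{2,q}+|c|\,t\nm{w}_{2,q}\big)\ge r(w)\nm{z}_{2,q}.
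\]
So the unique solution is $tw$.
\end{proof}

\noindent{\bf Remark.} Theorem \ref{t1}(3) and Theorem \ref{t2}(3) show that neither term in $\max\{\Theta_q(k),k_q(x)\}$ can be lowered. Theorem 2 of \cite{zhou} requires $R=4k^{1/p}+r(x)$, and its $\ell_{2,q}$ bound has the coefficient $k^{-1/p}$ in front of $\sigma_k(x)$. At that level our coefficient is $\frac{R}{2(R-\Gamma)}k^{-1/p}$. This is at most $2k^{-1/p}$ for all $q$, and at most $k^{-1/p}$ for $q\le2$, where $\Gamma\le2k^{1/p}$ by Proposition \ref{p2}. For $q=1.5$, $k\ge2$ and $k_q(x)=k$, the required level drops from $125k$ to any number above $8k-7$.

\subsection{Unconstrained Model}

The same inequality applies to (\ref{P3}). The bound on $\nm{\hat x}_{2,q}$ at the start of the proof is taken from \cite{zhou}.

\begin{theorem}\label{t3}
Let $1<q\le\infty$, $k\ge1$, $x\ne0$, $0<\kappa<1$ and $\nm{A^T\varepsilon}_{2,\infty}\le\mu$. Let $R=s^{1/p}$ and $\beta:=\beta_{q,s}(A)>0$. Suppose that
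\[
(1-\kappa)R>\Gamma,\qquad\rho:=r(x)+\frac{\nm{\varepsilon}_2^2}{2\lambda}<R,\qquad\lambda\ge\frac{\mu\nm{y}_2}{\kappa\beta}.
\]
Then, for every solution $\hat x$ of (\ref{P3}), both $\nm{\hat x-x}_{2,q}$ and $R^{-1}\nm{\hat x-x}_{2,1}$ are at most
\[
\max\left\{\frac{2R}{\beta^2}\Big(\mu+\frac{2\lambda}{\nm{x}_{2,q}}\Big),\ \ \frac{2R\,\sigma_k(x)}{(R-\rho)\big((1-\kappa)R-\Gamma\big)}\right\}.
\]
\end{theorem}

\begin{proof}
Let $h=\hat x-x$. Comparing the objective at $\hat x$ and at $x$ gives $r(\hat x)\le\rho$ and
\begin{equation}\label{basic}
\tfrac12\nm{Ah}_2^2\le\mu\nm{h}_{2,1}+\lambda\big(r(x)-r(\hat x)\big).
\end{equation}
Since $r$ is scale invariant, $c=1$ minimizes $\nm{y-cA\hat x}_2^2$ over $c>0$. Hence $\nm{A\hat x}_2^2=\langle y,A\hat x\rangle$, and $\beta\nm{\hat x}_{2,q}\le\nm{A\hat x}_2\le\nm{y}_2$. It follows that $\mu\nm{\hat x}_{2,q}\le\kappa\lambda$, so (\ref{basic}) yields
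\[
\nm{\hat x}_{2,q}\big(r(\hat x)-r(x)\big)\le\kappa\nm{h}_{2,1}.
\]
If $\nm{h}_{2,1}>R\nm{h}_{2,q}$, Lemma \ref{l2} gives the second term of the maximum. Otherwise,
\[
\nm{x}_{2,q}\big(r(x)-r(\hat x)\big)=\nm{x}_{2,1}-\nm{\hat x}_{2,1}+r(\hat x)\big(\nm{\hat x}_{2,q}-\nm{x}_{2,q}\big)\le2R\nm{h}_{2,q}.
\]
Then (\ref{basic}) gives $\frac12\beta^2\nm{h}_{2,q}^2\le R\nm{h}_{2,q}\big(\mu+2\lambda/\nm{x}_{2,q}\big)$, which yields the first term.
\end{proof}

\noindent{\bf Remark.} Every $s>\max\{\Theta_q(k),k_q(x)\}$ is admissible for suitable $\kappa$ and $\lambda$. The hypotheses of \cite[Theorem 3]{zhou} imply ours with $R=3k^{1/p}/(1-\kappa)$, and the bound there is proportional to $\nm{A}_2(\nm{\varepsilon}_2^2+2k^{1/p}\lambda)^{1/2}$. Fix $A$ and a block $k$-sparse $x$, let $\varepsilon\to0$, and take $\lambda$ to be a sufficiently large constant multiple of $\nm{\varepsilon}_2$. That bound is then of order $\nm{\varepsilon}_2^{1/2}$, while ours is of order $\nm{\varepsilon}_2$.

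\section{Evaluation of the critical level}

We now determine the best constant $C_q$ for which $C_q^pk$ can replace $3^pk$ for all $k$. By Theorem \ref{t1}, it is
\[
C_q=\sup_{k\ge1}\big(\Theta_q(k)/k\big)^{1/p}.
\]

\begin{proposition}\label{p2}
(1) For $k\ge2$, we have $\Theta_q(k)=2^p(k-1)+1$ if $1<q\le2$, and $\Theta_\infty(k)=3k-2$.

\noindent(2) We have $C_q^p=\lim_{k\to\infty}\Theta_q(k)/k=\sup_{u>0,\,0<t\le1}W(u,t)$. Moreover,
\[
C_q=2\quad(1<q\le2),\qquad2<C_q\le(2^p+1)^{1/p}<3\quad(2<q<\infty),\qquad C_\infty=3 .
\]
(3) As $q\downarrow2$, we have $C_q-2=\big(4-2\sqrt3+o(1)\big)^{1/(q-2)}$.
\end{proposition}

\begin{proof}
(1) For $q\le2$, Lemma \ref{l1} and (\ref{holder}) give $kW\le2^p(k-1)+1$ for all the pairs in (\ref{theta}). Also $2k\le4k-3\le2^p(k-1)+1$. The reverse inequality is in (\ref{crude}). The case $q=\infty$ is (\ref{infty}).

(2) Letting $t\to0$ and then $u\to\infty$ shows that $\sup W\ge2^p\ge2$. Hence $\Theta_q(k)/k\le\sup W$. As $k\to\infty$, the ratios $(k-j)/j$ approximate any $u>0$, so continuity of $W$ gives the limit formula. In view of (1) and (\ref{crude}), it remains to prove $C_q>2$ for $2<q<\infty$.

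Change variables by $u=1/(wv^p)$ and $t=wv^{p-1}$, with $v,w>0$, and let $\tau=(1+w^{q-1})^{-1/q}$. Then $ut=1/v$ and $ut^q=w^{q-1}$. Hence $\omega=\tau(1+v)/v$ and $1+g=2-(1+v)(1-\tau)$. This gives
\begin{equation}\label{B}
W-2^p=\frac{B}{1+wv^p},\qquad B=w\big[\tau^p(1+v)^p-(2v)^p\big]+\big[2-(1+v)(1-\tau)\big]^p-2^p .
\end{equation}
For $v=1/2$ and $w\to0$, we get $B=((3/2)^p-1)w+O(w^{q-1})$. This is positive for small $w$ because $q>2$.

(3) Let $q\downarrow2$. For each $q$, choose $(v,w)$ with $t\le1$ and $W-2^p\ge\frac12(C_q^p-2^p)$. Then $B>0$. Since $0<g\le1$, (\ref{B}) forces $v<1$ and $B\le4w$.

We claim that $w\to0$. Otherwise, along a subsequence, $w\ge w_0>0$, $v\to v_*\in[0,1]$ and $\tau\to\tau_*\in[0,1)$. Using $w\tau^p=(1-\tau^q)^{p-1}$, we obtain
\begin{align*}
\limsup B&\le(1-\tau_*^2)(1+v_*)^2-4w_0v_*^2+\big[2-(1+v_*)(1-\tau_*)\big]^2-4\\
&=-2(1-\tau_*)(1-v_*^2)-4w_0v_*^2<0,
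\end{align*}
which is a contradiction.

When $q\downarrow2$ and $w\to0$, we have $1-\tau=(\frac12+o(1))w^{q-1}$ and $w^{q-2}\le1$. Thus, uniformly in $v\in(0,1]$,
\begin{equation}\label{exp}
B/w=(1+v)^2-4v^2-2(1+v)w^{q-2}+o(1).
\end{equation}
The function
\[
\frac{(1+v)^2-4v^2}{2(1+v)}=4-\frac{3(1+v)}{2}-\frac{2}{1+v}
\]
has maximum $\gamma=4-2\sqrt3$, attained at $v_0=2/\sqrt3-1$. So $B>0$ implies $w^{q-2}\le\gamma+o(1)$. Since $C_q^p-2^p\le2B\le8w$, we get $\limsup(C_q^p-2^p)^{q-2}\le\gamma$.

Conversely, fix $0<\gamma'<\gamma$, and take $v=v_0$ and $w=(\gamma')^{1/(q-2)}$. Then $t\le1$. By (\ref{B}) and (\ref{exp}), $C_q^p-2^p\ge cw$ for some fixed $c>0$ and all $q$ close to $2$. Hence $(C_q^p-2^p)^{q-2}\to\gamma$. By the mean value theorem, $(C_q^p-2^p)/(C_q-2)$ stays between two positive constants, and (3) follows.
\end{proof}

\section{Conclusion}

We determined the smallest BCMSV level that guarantees recovery by block $q$-ratio sparsity minimization, for all $q\in(1,\infty]$ and all $k$. It has a closed form for $q\le2$ and for $q=\infty$. For $2<q<\infty$ it is given by the $k-1$ one-variable maximizations in (\ref{theta}). The same inequality gives the critical level for general signals and a linear error rate for the unconstrained model. The optimality statements concern the level, over all matrices and dimensions; we do not claim that the constants in the error bounds are optimal. As in \cite{zhou}, the results are about global minimizers, and they do not address whether a particular algorithm finds one.

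\end{document}
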